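# The Minimax Regret of Well-Separated CMDPs and Its Worst-Case Price

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online learning in episodic constrained Markov decision processes (CMDPs) with $S$ states, $A$ actions, horizon $H$ and $N$ constraints. Zhou, Wei and Ying (2023) obtain $\tilde O(H\sqrt K)$ regret over $K$ episodes on *well-separated* instances. We determine how far this guarantee can be improved and what it costs. If the separation is at least $\sigma$, $2\le N\lesssim\min\{S,H/\sigma\}$, $H\gtrsim\log S$, and $K$ exceeds a polynomial in $HSA$, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{H\sqrt{NK}+\frac{H^3SA}{\sigma},\ \sqrt{H^3SAK}\Big\}\Big).$$
With one constraint it is $O(\log K)$, so the one-constraint example previously offered as a matching lower bound is not hard. We then show that separation cannot be exploited for free. An algorithm with regret $R$ on all instances of separation $\Omega(H)$ has regret $\Omega(\min\{HK,H^3SAK/R\})$ on some other instance. A prune-then-commit algorithm attains this trade-off up to logarithms. In particular, regret $\tilde O(H\sqrt K)$ on well-separated instances forces worst-case regret $\tilde\Omega(H^2SA\sqrt K)$.

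## 1 Introduction

In a CMDP, an agent maximizes its expected reward while keeping $N$ expected utilities above given thresholds. Even without constraints, the worst-case regret is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021).

Zhou, Wei and Ying (2023) proposed a way to avoid the factor $SA$. Some optimal policy randomizes in at most $N$ places (Koole, 1988; Ross, 1989). Their algorithm, PRI, deletes actions until only those choices remain and then tunes the mixing weights. Its analysis assumes that deleting actions either preserves an optimal policy or costs at least $\sigma_{\min}$ in reward or feasibility. They compare $\sigma_{\min}$ to the gap of a bandit problem and state a regret bound of $\tilde O(H\sqrt K)$ for large $K$.

That bound treats $N$ as a constant, does not quantify how large $K$ must be, and does not cover instances with small separation. This leads to the following question:

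> **What is the least regret possible on well-separated CMDPs, and can an algorithm attain it while remaining near-optimal on all other CMDPs?**

Without constraints, $\sigma_{\min}$ is the gap between the best and second-best values of deterministic policies. One algorithm can then have both logarithmic gap-dependent regret and $\sqrt K$ worst-case regret (Jaksch et al., 2010; Dann et al., 2017). We show that a single constraint makes this impossible. A constraint can make an action indispensable while leaving its optimal frequency sensitive to tiny reward differences, and $\sigma_{\min}$ does not measure those differences.

Our contributions are as follows.

- **Lower bounds under separation.** For $N\ge2$, the regret contains a term $H\sqrt{NK}$ and a term $H^3SA/\sigma$. The error of the identified policy is $\Omega(H\sqrt{N/K})$ (Theorem 4.4).
- **The price of using separation.** Unless the worst-case regret is linear, its product with the regret on well-separated instances is $\Omega(H^3SAK)$ (Theorem 4.5). A minimax-optimal algorithm therefore gains at most logarithmic factors from separation.
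- **Tightness.** An algorithm with one tuning parameter matches both bounds up to logarithms, with zero violation on the separated instances (Theorem 4.3).
- **One constraint and many constraints.** For $N=1$ the regret is logarithmic in $K$. For large $N$ the factor $\sqrt N$ saturates, because separation alone limits the number of stochastic decisions to $(H/\sigma)^2$ (Lemma 4.2 and Theorem 4.7).

The lower bounds hold for all algorithms, even those allowed unlimited constraint violation. The matching algorithm is model-based, and its role is to show that the lower bounds cannot be raised.

## 2 Related Work

**Regret in online CMDPs.** Efroni et al. (2020) gave model-based algorithms with $\sqrt K$ regret, and Wei et al. (2022) gave a model-free algorithm with $K^{4/5}$ regret. Liu et al. (2026) obtained near-optimal online sample complexity. These results do not use separation.

**Instance-dependent guarantees.** Logarithmic bounds are known for bandits with knapsacks (Flajolet and Jaillet, 2015; Li et al., 2021) and for CMDPs (Jiang and Ye, 2024). They depend on finer parameters, such as gaps between vertices of the linear program. In our hard instances those gaps are tiny while $\sigma_{\min}$ is large. Sankararaman and Slivkins (2021) found a related difference between one and several resources under hard budgets. Zuo et al. (2026) study instance-dependent regret with step-wise constraints.

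**Lower bounds under separation.** Gangrade et al. (2022) proved a $\sqrt K$ bound for separated safe bandits when errors in different rounds cannot cancel. Zhou et al. (2023) adapted that example to a one-constraint CMDP in which errors do cancel. Their proof confines the learner's mixing probability to an interval of length $O(K^{-1/2})$. Theorem 4.7 shows that this restriction loses generality. Theorem 4.4 recovers their conclusion from a different example with two constraints.

**Techniques.** Our change of measure for the trade-off follows Lattimore (2015), and the embedding of bandits in MDPs follows Domingues et al. (2021). The algorithm combines several known tools:

- mirror descent over plausible occupancy measures (Rosenberg and Mansour, 2019; Jin et al., 2020);
- the log-barrier (Lee et al., 2020) and loss shifting (Jin et al., 2021);
- doubly robust estimation (Jiang and Li, 2016);
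- iterated vertex rounding in the spirit of Beck and Fiala (1981).

Table 1 compares the guarantees, omitting logarithms.

| | Separated instances | All instances |
|---|---|---|
| PRI, as stated for fixed $N$ and large $K$ | $H\sqrt K$ | no bound stated |
| This paper, tuned for separation | $H\sqrt{NK}$ | $H^2SA\sqrt{K/N}$ |
| This paper, general $R$ | $R$ | $H^3SAK/R$ |
| This paper, tuned for the worst case | $\sqrt{H^3SAK}$ | $\sqrt{H^3SAK}$ |

*Table 1. The last three rows lie on the optimal trade-off curve.*

## 3 Problem Formulation

We use the model of Zhou et al. (2023). Each episode starts from a fixed state and lasts $H$ steps. The step-dependent transition kernels are unknown. The rewards $r_h(x,a)$ and utilities $g^j_h(x,a)$, $j\in[N]$, are deterministic, lie in $[0,1]$, and are observed when collected. The thresholds $\rho^j\in[0,H]$ are known.

A policy $\pi$ has an occupancy measure $q^\pi$ on triples $(h,x,a)$, with total mass $H$. Write $V(q)=\langle r,q\rangle$ and $W^j(q)=\langle g^j,q\rangle$. Let $V^*$ be the maximum of $V(q)$ subject to $W^j(q)\ge\rho^j$ for all $j$. We assume Slater's condition with a known constant $\delta\in(0,1/5]$: some policy has $W^j\ge\rho^j+\delta H$ for all $j$.

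If episode $k$ uses a policy with occupancy measure $q_k$, then
$$\mathrm{Regret}=\mathbb E\sum_{k=1}^K\big(V^*-V(q_k)\big),\qquad \mathrm{Violation}^j=\mathbb E\sum_{k=1}^K\big(\rho^j-W^j(q_k)\big).$$
The *loss* is the largest of these $N+1$ numbers.

A *reduced action space* $\mathcal D$ assigns a nonempty action set $\mathcal D_{h,x}$ to every $(h,x)$. Its occupancy measures form a polytope $\mathcal Q(\mathcal D)$, the convex hull of those of its deterministic policies (Altman, 1999). The number of stochastic decisions available in $\mathcal D$ is at most
$$d(\mathcal D)=\sum_{h,x}(|\mathcal D_{h,x}|-1).$$
Define
$$\mathrm{err}(q)=\max\Big\{V^*-V(q),\ \max_j\big(\rho^j-W^j(q)\big)\Big\},\qquad \sigma_{\mathcal D}=\min_{q\in\mathcal Q(\mathcal D)}\mathrm{err}(q).$$
Thus $\sigma_{\mathcal D}\ge0$, with equality exactly when $\mathcal D$ contains an optimal policy. The *separation* $\sigma_{\min}$ is the least positive $\sigma_{\mathcal D}$, or $\infty$ if there is none.

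For given $S,A,H,N,\delta$, let $\mathcal M_\sigma$ be the class of instances with $\sigma_{\min}\ge\sigma$. The class $\mathcal M_0$ contains all instances. We study guarantees that hold uniformly on these classes. As in the lower bound of Zhou et al., a hard instance may depend on $K$.

Throughout, $n=HSA$ and $\iota=\log K$. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $\delta$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides such constants and powers of $\iota$.

## 4 PCR (Prune-Commit-Repay) and Its Optimality

We begin with two structural facts, proved in Appendix A. Put $\Lambda=1+1/\delta$ and $\Gamma=1+2\Lambda$. Define signals with values in $[0,1]$ by
$$f^0=\frac{r+\Lambda}{\Gamma},\qquad f^j=\frac{r+\Lambda(1+g^j-\rho^j/H)}{\Gamma}\quad(j\in[N]).$$
Let $U^j(q)=\langle f^j,q\rangle$ and $J(q)=\min_{0\le j\le N}U^j(q)$. Write $J_{\mathcal D}$ for the maximum of $J$ on $\mathcal Q(\mathcal D)$, and $J^*$ for its maximum over all policies.

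**Lemma 4.1 (Exact penalty).** Every occupancy measure satisfies
$$V(q)\le V^*+\tfrac1\delta\max_j\big(\rho^j-W^j(q)\big)_+,\qquad \mathrm{err}(q)\le\Gamma\big(J^*-J(q)\big).$$
Consequently $\sigma_{\mathcal D}\le\Gamma(J^*-J_{\mathcal D})$. Moreover, $\sigma_{\mathcal D}=0$ implies $J_{\mathcal D}=J^*$.

**Lemma 4.2 (Separation limits stochasticity).** Consider an instance in $\mathcal M_\sigma$ with $\sigma>0$. If $\mathcal D$ is minimal under inclusion subject to $\sigma_{\mathcal D}=0$, then
$$d(\mathcal D)\le d_\sigma:=\min\{N,\ H^2/\sigma,\ H^2/\sigma^2\}.$$

The bound $N$ is the classical one. The other two do not depend on $N$, $S$ or $A$.

Our algorithm uses two subroutines. **Optimize** maximizes $J$ online within a reduced action space. It learns only the transitions between the states where a choice remains, and it is specified in Appendix B.

**Sparsify** roughly halves the number of choices. To *read off* a policy from a nonnegative vector $q$, set $\pi_h(a|x)\propto q_h(x,a)$, and use one fixed allowed action wherever $q$ has no mass.

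> **Algorithm 1: Sparsify**
>
> Given $m$ episodes, let $\bar q$ be the visit counts divided by $m$, and let $\hat P$ be the empirical kernel. Let $E_2$ be the set of visited triples at those $(h,x)$ where at least two actions were used.
>
> Consider the occupancy measures $q$ of $\hat P$ that are supported on visited triples and satisfy
> $$U^j(q)=U^j(\bar q)\ \ (0\le j\le N),\qquad q(e)\le4\bar q(e)\ \ (e\in E_2),\qquad\sum_{e\in E_2}\frac{q(e)}{\bar q(e)}=|E_2|.$$
> This polytope contains $\bar q$. Return the policy read off from one of its vertices.

> **Algorithm 2: PCR with parameter $R$**
>
> Set $\ell=\lceil\log_2K\rceil$, $m=\lceil C_1\iota^4R^2/(H^2n)\rceil$ and $K_1=\lceil C_2\iota^5R/H\rceil$.
>
> 1. **Prune.** If $2\ell m>K/4$, skip this phase and let $\mathcal D$ be the full action space. Otherwise:
>    - Run Optimize on the full space $\ell$ times independently, for $m$ episodes each.
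>    - Apply Sparsify to the run with the largest $J(\bar q)$, obtaining $\pi^{(1)}$.
>    - For $i=1,\dots,\ell-1$, play $\pi^{(i)}$ for $m$ episodes and apply Sparsify to them, obtaining $\pi^{(i+1)}$.
>    - Let $\mathcal D$ be the support of $\pi^{(\ell)}$.
> 2. **Commit.** Run Optimize on $\mathcal D$ until $K_1$ episodes remain. Output the policy $\hat\pi$ read off from the visit counts of this phase.
> 3. **Repay.** Run Optimize on the full space with the signals $(1+g^j-\rho^j/H)/2$, $j\in[N]$.

The constants $C_1$ and $C_2$ depend only on $\delta$ and are chosen in Section 5.

**Theorem 4.3 (Upper bound).** Let $K\ge C\max\{n,N\}^8$ and $H\sqrt{NK}\le R\le\sqrt{H^3SAK}$. Put $\sigma_R=H^3SA/R$. Then PCR has the following guarantees.

- On $\mathcal M_{\sigma_R}$, its regret is at most $C\iota^5R$ and every violation is at most zero.
- On $\mathcal M_0$, its loss is at most $C\iota^5R+H^3SAK/R$.
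- If also $R\le\sqrt{H^3SAK}/(C\iota^3)$, then $\hat\pi$ has at most $2N+4$ stochastic decisions. On $\mathcal M_{\sigma_R}$ it satisfies $\mathbb E\,\mathrm{err}(q^{\hat\pi})\le C\iota^2H\sqrt{N/K}$.

For the lower bounds, assume
$$S\ge16,\qquad A\ge2,\qquad H\ge8\log_2S,\qquad 1\le N\le S/8.\tag{1}$$

**Theorem 4.4 (Lower bound under separation).** Assume (1), $N\ge2$, $0<\sigma\le H/80$ and $K\ge\max\{n,N^3\}$. Put $N_\sigma=\min\{N,H/\sigma\}$. Every algorithm has, on some instance in $\mathcal M_\sigma$,
$$\mathrm{Regret}\ge c\min\Big\{H\sqrt{N_\sigma K}+\frac{H^3SA}{\sigma},\ \sqrt{H^3SAK}\Big\}.$$
Any policy it outputs has expected error at least $cH\sqrt{N_\sigma/K}$ on some instance in $\mathcal M_\sigma$.

So, ignoring logarithms, a bound of order $H\sqrt K$ on $\mathcal M_\sigma$ requires $K\gtrsim H^4S^2A^2/\sigma^2$.

**Theorem 4.5 (The price of using separation).** Assume (1), and let $K\ge1$ and $R>0$. Suppose an algorithm has regret at most $R$ throughout $\mathcal M_{H/5}$. Then there is an instance on which
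$$\sigma_{\min}\ge c\min\{H,\ H^3SA/R\}\qquad\text{and}\qquad\mathrm{Regret}\ge K\sigma_{\min}/2.$$

Theorems 4.3 and 4.5 locate a threshold. A regret guarantee of order $R$ can be extended down to separation $H^3SA/R$. Just below that separation, the regret must jump to order $H^3SAK/R$.

**Corollary 4.6.** Assume (1) and $K\ge Cn^8$.

1. If $N\ge2$ and $0<\sigma\le H/(40N)$, the minimax regret and the minimax loss on $\mathcal M_\sigma$ are both
$$\tilde\Theta\big(\min\{H\sqrt{NK}+H^3SA/\sigma,\ \sqrt{H^3SAK}\}\big).$$
2. Let $H\sqrt{NK}\le R\le\sqrt{H^3SAK}$. Among algorithms with loss $\tilde O(R)$ on $\mathcal M_{H/5}$, the least worst-case loss on $\mathcal M_0$ is $\tilde\Theta(H^3SAK/R)$.

*Proof.* For part 1, combine Theorem 4.4 with Theorem 4.3, taking $R$ to be the displayed minimum. For part 2, combine Theorems 4.3 and 4.5, noting that $\sigma_R\le H/5$ and $R\le H^3SAK/R$. ∎

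The last result shows that $N$ must be restricted on both sides in part 1.

**Theorem 4.7 (One constraint and many constraints).** For $0<\sigma\le H$ and $K\ge2$, there is an algorithm whose loss on $\mathcal M_\sigma$ is at most
$$C'\iota\quad\text{if }N=1,\qquad\qquad C\iota H\sqrt{d_\sigma K}+C'\iota^2\quad\text{for every }N.$$
Here $C'$ depends on $S,A,H,N,\sigma,\delta$ but not on $K$.

Theorem 4.3 is proved next. Theorems 4.4 and 4.5 are proved in Appendix D, and Theorem 4.7 in Appendix E.

## 5 Analysis

In this section and in Appendices B and C, we assume $K\ge C\max\{n,N\}^8$.

**Theorem 5.1 (Optimize).** Take any collection of at most $N+1$ signals in $[0,1]$, any $\mathcal D$, and any $T\le K$. Put $\nu=\min\{n,2d(\mathcal D)+1\}$. Over $T$ episodes, Optimize satisfies
$$\mathbb E\Big[TJ_{\mathcal D}-\min_j\sum_{k=1}^TU^j(q_k)\Big]\le CH\big(\iota\sqrt{\nu T}+\iota^2\nu^4\big).$$

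The proof is in Appendix B. Errors in the estimated kernel enter it only through products of two errors, so they do not affect the leading term.

**Theorem 5.2 (Sparsify).** Let $Cn^4\iota\le m\le K$. Suppose $m$ episodes are generated by any adaptive rule within a fixed $\mathcal D$. The support $\mathcal D'$ of the returned policy $\pi$ satisfies
$$d(\mathcal D')\le d(\mathcal D)/2+N+2.$$
With probability $1-O(K^{-2})$,
$$\max_j|U^j(q^\pi)-U^j(\bar q)|\le CH\sqrt{n\iota/m}.$$
For the policy read off from $\bar q$ itself, this error bound holds with $d(\mathcal D)+1$ in place of $n$.

The proof is in Appendix C.

Define the *deficit* of a block of $T$ episodes as $\mathbb E[TJ^*-\min_j\sum_kU^j(q_k)]$. Lemma 4.1, applied to the block's average occupancy measure, shows that its regret and violations are at most $\Gamma$ times its deficit.

**Theorem 5.3 (Prune).** Suppose $R\ge H\sqrt{NK}$ and pruning is not skipped. Then $d(\mathcal D)\le2N+4$, and the phase has loss at most $C\iota^5R$. With probability $1-O(1/K)$, we have $J^*-J_{\mathcal D}<\sigma_R/\Gamma$.

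*Proof.* Start from $d<n\le2^\ell$ and apply $d\mapsto d/2+N+2$ a total of $\ell$ times. The result is below $2N+5$, which proves the first claim.

Since $R\ge H\sqrt K\ge Hn^4$, we have $m\ge C_1\iota^4n^7$. In each initial run, $J^*-J(\frac1m\sum_kq_k)$ is nonnegative. By Theorem 5.1, its mean is at most $C\iota H\sqrt{n/m}$. By Markov's inequality and independence, with probability at least $1-1/K$ it is at most twice this bound in some run.

By Azuma's inequality, with probability $1-O(1/K)$, every batch of $m$ episodes satisfies
$$\Big|U^j(\bar q)-\frac1m\sum_kU^j(q_k)\Big|\le CH\sqrt{\iota/m}\quad\text{for all }j.$$
Apply Theorem 5.2 to every batch, including all the initial runs, and add the errors over the $\ell$ rounds. With probability $1-O(1/K)$, every $\pi^{(i)}$ satisfies
$$J^*-J(q^{\pi^{(i)}})\le\varepsilon:=C\iota^2H\sqrt{n/m}\le C\sigma_R/\sqrt{C_1}.$$
This $C$ does not depend on $C_1$. Choose $C_1$ so that $\varepsilon<\sigma_R/\Gamma$. The deficits of the batches sum to at most $2\ell m\varepsilon+CH\le C\iota^5R$. ∎

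*Proof of Theorem 4.3.* The assumptions give $K_1\le K/4$, so Commit lasts at least $K/2$ episodes.

Suppose pruning is performed. By Theorems 5.1 and 5.3 and the inequality $n^4\le\sqrt K$, Commit has deficit at most
$$C\iota^2H\sqrt{NK}+K\,\mathbb E[J^*-J_{\mathcal D}].\tag{2}$$
On every instance, the last term is at most $K\sigma_R/\Gamma+CH$.

Now take an instance in $\mathcal M_{\sigma_R}$. On the event of Theorem 5.3, Lemma 4.1 gives $\sigma_{\mathcal D}<\sigma_R$. Separation forces $\sigma_{\mathcal D}=0$, so $J_{\mathcal D}=J^*$. The last term of (2) is then at most $CH$.

If pruning is skipped, then $K<8\ell m$. Commit therefore has deficit at most $C\iota^2H\sqrt{nK}\le C\iota^5R$ on every instance.

In both cases, the first two phases have loss at most $C_3\iota^5R$ on $\mathcal M_{\sigma_R}$ and at most $C_3\iota^5R+K\sigma_R$ on $\mathcal M_0$. The constant $C_3$ does not depend on $C_2$.

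During Repay, Slater's condition and Theorem 5.1 give each constraint an expected surplus of at least
$$\delta HK_1-CH\big(\iota\sqrt{nK_1}+\iota^2n^4\big).$$
Since $K_1\ge C_2\iota^5n^4$, a large $C_2$ makes this at least $\delta HK_1/2\ge C_3\iota^5R$. The added regret is at most $HK_1\le C\iota^5R$. This proves the first two claims.

The extra condition in the third claim ensures that pruning is performed. By (2), the average occupancy measure of Commit has expected $J$-gap at most $C\iota^2H\sqrt{N/K}$. Azuma's inequality and the last part of Theorem 5.2 transfer this bound to $\hat\pi$. Lemma 4.1 then bounds its error. ∎

## 6 Conclusions

On well-separated CMDPs with at least two constraints, the leading term of the minimax regret has $N$ in place of $HSA$. Obtaining this improvement raises the worst-case regret by the same factor $\sqrt{HSA/N}$. Pruning and then committing, the design introduced with PRI, can attain the whole trade-off.

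Three points are not settled here. For $N\gg H/\sigma$, the effective dimension is located only between $H/\sigma$ and $d_\sigma$. The upper bound needs $K\gtrsim(HSA)^8$, which we have not optimized. Finally, we have not shown that a model-free algorithm attains the trade-off.

## Appendix A: Proofs of the Structural Lemmas

### A.1 Proof of Lemma 4.1 (Exact penalty)

Let $v=\max_j(\rho^j-W^j(q))_+$. Mixing $q$ with the Slater policy, with weight $t=v/(v+\delta H)$ on the latter, gives a feasible point. Hence $V^*\ge V(q)-tH\ge V(q)-v/\delta$.

By definition, $\Gamma J(q)=V(q)-\Lambda v+\Lambda H$. Therefore $\Gamma J^*=V^*+\Lambda H$, and every optimal policy attains $J^*$. Finally,
$$\Gamma(J^*-J(q))=V^*-V(q)+\Lambda v\ge\max\{V^*-V(q),\ v\}\ge\mathrm{err}(q).\qquad∎$$

### A.2 Proof of Lemma 4.2 (Separation limits stochasticity)

Let $q\in\mathcal Q(\mathcal D)$ be optimal. Wherever $|\mathcal D_{h,x}|\ge2$, minimality gives $q_h(x,a)>0$ for every $a\in\mathcal D_{h,x}$. Thus the support $E$ of $q$ consists of all triples reachable in $\mathcal D$.

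Let $Z\subseteq\mathbb R^E$ be the solution space of the homogeneous flow equations. There is one equation per reachable $(h,x)$, so $\dim Z\ge d(\mathcal D)$.

Suppose a nonnegative $q'\in q+Z$ vanishes somewhere on $E$, and take such a triple at the earliest step. Its state has positive inflow, so another action is available there. Thus $q'$ belongs to a proper restriction of $\mathcal D$, and
$$\sigma\le\mathrm{err}(q')\le\|q'-q\|_1.\tag{3}$$

*The bound $N$.* If $\dim Z>N$, some nonzero $z\in Z$ preserves all utilities and does not decrease the reward. Its coordinates sum to zero, so moving along it eventually makes a coordinate vanish. The resulting point is optimal, contradicting (3).

*The bound $H^2/\sigma$.* Let $e$ be a triple at a state with several allowed actions. Replacing its action by another changes only the episodes that use $e$. Hence $Hq(e)\ge\sigma$. The total mass is $H$, so there are at most $H^2/\sigma$ such triples.

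*The bound $H^2/\sigma^2$.* For nonzero $z\in Z$, put $\phi=z/q$. One of the points $q\pm z/\|\phi\|_\infty$ is nonnegative and has a zero coordinate. By (3),
$$\sigma\|\phi\|_\infty\le\|z\|_1=H\|\phi\|_{L^1(q/H)}\le H\|\phi\|_{L^2(q/H)}.$$
We finish with the argument of Grothendieck (1954). Let $(\phi_i)$ be an orthonormal basis of $\{z/q:z\in Z\}$ in $L^2(q/H)$. Applying the inequality to $\sum_i\phi_i(e)\phi_i$ and evaluating at $e$ gives $\sum_i\phi_i(e)^2\le H^2/\sigma^2$. Integrating against $q/H$ gives $\dim Z\le H^2/\sigma^2$. ∎

## Appendix B: Proof of Theorem 5.1 (Optimize)

Divide all signals by $H$ in this appendix, so that episode totals lie in $[0,1]$.

### B.1 The reduced model

A *node* is the initial state at step 1, or an $(h,x)$ with $h\ge2$ and $|\mathcal D_{h,x}|\ge2$. A *pair* $e$ is a node together with an allowed action. There are at most $\nu$ pairs. We may assume $T\ge\nu$, since otherwise the theorem is trivial.

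After $e$, the episode follows forced actions until it reaches the next node $x'$ or ends. On the way it collects a signal vector $y$. The law of $(x',y)$ depends only on $e$. Let $P_e$ be the law of $x'$, which has at most $\nu$ outcomes, and let $u_e=\mathbb Ey$. In this appendix, occupancy measures are restricted to pairs.

Let $\hat P_{k,e}$ and $\hat u_{k,e}$ be the averages over the $t_k(e)$ visits before episode $k$. An unvisited pair is estimated to end the episode with zero signal. Put
$$\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2,\qquad \epsilon_k(e)^2=\min\{2,\ 8\nu\iota/t_k(e)\}.$$
Recall that $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$.

For $t$ samples on $\nu$ outcomes, $\Pr(\mathrm{KL}(\hat p\|p)>s)\le(t+1)^\nu e^{-ts}$ (Cover and Thomas, 2006, Theorem 11.2.1). Together with Hoeffding's inequality and a union bound, this shows that with probability at least $1-K^{-2}$,
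$$\mathsf h(\hat P_{k,e},P_e)\le\epsilon_k(e),\qquad\|\hat u_{k,e}-u_e\|_\infty\le\epsilon_k(e)\qquad\text{for all }k,e.\tag{4}$$

Let $\mathcal P_k$ contain the kernels $P'$ that move only forward in time and satisfy $\mathsf h(\hat P_{i,e},P'_e)\le\epsilon_i(e)$ for all $e$ and all $i\le k$. Let $\mathcal Q_k$ contain the occupancy measures $q^{\pi,P'}$ with $P'\in\mathcal P_k$.

The sets $\mathcal Q_k$ are compact and decreasing. They are also convex: averaging two flows replaces each kernel row by a weighted average of rows, and Hellinger balls are convex.

### B.2 The algorithm

Set $\gamma=1/T$, $\eta=\frac1{18}\sqrt{\nu/T}$ and $\psi(\mu)=-\sum_e\log(\mu(e)+\gamma)$. Let $D_\psi$ be the Bregman divergence of $\psi$. Start from the minimizer $\mu_1$ of $\psi$ on $\mathcal Q_1$. In episode $k$:

1. Choose a probability vector with $\lambda_k^j\propto\exp(-\sqrt{\iota/T}\sum_{i<k}Y_i^j)$, where $Y_i$ is the total signal of episode $i$.
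2. Play the policy $\pi_k$ read off from $\mu_k$.
3. Let $\hat Q_k$ and $\hat V_k$ be the values of $\pi_k$ under kernel $\hat P_k$ and signal $\lambda_k\cdot\hat u_k$. Put $\hat A_k(x,a)=\hat Q_k(x,a)-\hat V_k(x)$.
4. For each visited pair put $\Delta_k(e)=\lambda_k\cdot y+\hat V_k(x')-\hat Q_k(e)$. For other pairs put $\Delta_k(e)=0$.
5. Define
$$\omega_k(e)=\max_{P'\in\mathcal P_k}|q^{\pi_k,P'}(e)-\mu_k(e)|,\qquad b_k(e)=2\epsilon_k(e)(\omega_k(e)+\gamma),$$
$$G_k(e)=\hat A_k(e)+\frac{\Delta_k(e)+b_k(e)}{\mu_k(e)+\gamma}.$$
6. Let $\mu_{k+1}$ maximize $\eta\langle\mu,G_k\rangle-D_\psi(\mu,\mu_k)$ on $\mathcal Q_{k+1}$.

If a confidence set becomes empty, continue Step 1 and play arbitrarily within $\mathcal D$.

A segment from step $h$ to step $h'$ collects at most $(h'-h)/H$ of each signal. Hence $\hat Q_k,\hat V_k\in[0,1]$ and $|\Delta_k|\le1$. It follows that $(\mu_k+\gamma)|G_k|\le9$.

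### B.3 One episode

Let $\tau$ be the first episode for which (4) fails. Fix $k<\tau$, condition on the past, and drop the index $k$. Write $q$ for the true occupancy measure of $\pi_k$, and put
$$s=\sum_eq(e)\epsilon(e)^2.$$

**Occupancy errors.** Take $P'\in\mathcal P_k$, so that $\mathsf h(P'_e,P_e)\le2\epsilon(e)$. Consider the trajectory law that uses $P$ for the first $t$ transitions and $P'$ afterwards. Consecutive such laws have squared Hellinger distance $\mathbb E\,\mathsf h(P_{e_t},P'_{e_t})^2$, where $e_t$ is the $t$-th pair under the true law.

There are at most $\nu$ transitions. By the triangle and Cauchy–Schwarz inequalities, the trajectory laws under $P$ and $P'$ are within Hellinger distance $2\sqrt{\nu s}$. Therefore
$$\big|\sqrt{q^{\pi_k,P'}(e)}-\sqrt{q(e)}\big|\le2\sqrt{\nu s}.$$
Since $\mu$ also has the form $q^{\pi_k,P'}$, we obtain
$$\omega(e)\le8\sqrt{\nu s\,q(e)}+8\nu s\qquad\text{and}\qquad\omega(e)\le8\sqrt{\nu s}.$$
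Using $\sum_e\epsilon(e)\sqrt{q(e)}\le\sqrt{\nu s}$, these give
$$\sum_eb(e)+\sum_e\omega(e)^2\le C(\nu^2s+\nu\gamma).\tag{5}$$

**Bias.** Put $\beta(e)=\lambda\cdot u_e+P_e\hat V-\hat Q(e)$. By (4), $|\beta(e)|\le2\epsilon(e)$. Also $\mathbb E\Delta(e)=q(e)\beta(e)$ and $|q-\mu|\le\omega$. Hence
$$0\le\mathbb EG(e)-\hat A(e)-\beta(e)\le\frac{2b(e)}{\mu(e)+\gamma}.$$

Let $q^\circ$ attain $J_{\mathcal D}$. By the flow equations, every true occupancy measure $p$ satisfies $\langle p,\hat A+\beta\rangle=\lambda\cdot U(p)-\hat V(\text{start})$. Moreover, $\langle q,\hat A\rangle=\langle\mu,\hat A\rangle=0$, because both measures choose actions by $\pi_k$. Therefore
$$\begin{aligned}\lambda\cdot\big(U(q^\circ)-U(q)\big)&=\langle q^\circ-\mu,\hat A+\beta\rangle+\langle\mu-q,\beta\rangle\\&\le\mathbb E\langle q^\circ-\mu,G\rangle+3\sum_eb(e).\end{aligned}\tag{6}$$

**Variance.** Along the episode,
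$$\sum_t\big(\hat A(e_t)+\Delta(e_t)\big)=\lambda\cdot Y-\hat V(\text{start})\in[-1,1].$$
The terms $\hat A(e_t)$ and $\Delta(e_t)-\beta(e_t)$ are successive martingale differences. By orthogonality,
$$\mathbb E\sum_t\big[\hat A(e_t)^2+(\Delta(e_t)-\beta(e_t))^2\big]\le2+2\,\mathbb E\Big(\sum_t\beta(e_t)\Big)^2\le2+8\nu s.$$
We also have $(\mu+\gamma)^2\le3(q+\omega^2+\gamma^2)$, $b^2\le6b$ and $\nu\gamma\le1$. Combining these with (5) gives
$$\mathbb E\sum_e(\mu(e)+\gamma)^2G(e)^2\le C(1+\nu^2s).\tag{7}$$

### B.4 Summing over episodes

For $|z|\le1/2$, we have $\sup_{t>-1}\{zt-t+\log(1+t)\}=-z-\log(1-z)\le z^2$. So every $\mu\ge0$ satisfies
$$\eta\langle\mu-\mu_k,G_k\rangle-D_\psi(\mu,\mu_k)\le\eta^2\sum_e(\mu_k(e)+\gamma)^2G_k(e)^2.\tag{8}$$
If $k+1<\tau$, then $q^\circ\in\mathcal Q_{k+1}$. Optimality of $\mu_{k+1}$ and (8) yield
$$\eta\langle q^\circ-\mu_k,G_k\rangle\le D_\psi(q^\circ,\mu_k)-D_\psi(q^\circ,\mu_{k+1})+\eta^2\sum_e(\mu_k(e)+\gamma)^2G_k(e)^2.$$
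For $k=\tau-1$, (8) gives the same inequality without the negative term. The choice of $\mu_1$ gives $D_\psi(q^\circ,\mu_1)\le\nu\log(1+T)$.

Replacing $q_k(e)$ by the indicator of a visit and summing a harmonic series shows that $\mathbb E\sum_ks_k\le C\nu^2\iota^2$. The event $\{k<\tau\}$ is determined before episode $k$, and the episodes from $\tau$ on contribute at most $TK^{-2}$ in expectation. Thus (5)–(7) give
$$\mathbb E\sum_k\lambda_k\cdot\big(U(q^\circ)-U(q_k)\big)\le\frac{C\nu\iota}{\eta}+C\eta T+C\nu^4\iota^2\le C\big(\iota\sqrt{\nu T}+\iota^2\nu^4\big).$$

Finally, $\lambda_k\cdot U(q^\circ)\ge J_{\mathcal D}$. The exponential-weights bound gives $\sum_k\lambda_k\cdot Y_k\le\min_j\sum_kY_k^j+2\sqrt{\iota T}$. Azuma's inequality gives $\mathbb E\max_j|\sum_k(Y_k^j-U^j(q_k))|\le C\sqrt{\iota T}$. Combining these and multiplying by $H$ proves the theorem. ∎

## Appendix C: Proof of Theorem 5.2 (Sparsify)

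Let $q$ be the chosen vertex.

**Support.** We have $|E_2|\le2d(\mathcal D)$. By the last equality constraint, at most $|E_2|/4\le d(\mathcal D)/2$ of the upper bounds are tight.

Consider perturbations supported on the support of $q$ that preserve the flow equations. They form a space of dimension at least $d(\mathcal D')$, because the equations at states of zero mass are vacuous. Since $q$ is a vertex, no nonzero such perturbation also preserves the tight upper bounds and the $N+2$ added equalities. Hence $d(\mathcal D')\le d(\mathcal D)/2+N+2$.

**The error as a martingale.** At a state with one visited action, that action's mass equals the inflow. Forward induction therefore gives $w:=q/\bar q\in[0,4]$ on all visited triples. Set $w=0$ elsewhere.

Let $v_h$ be the true value function of $\pi$ for signal $j$. The flow equations for $q$ and the Bellman equations for $v$ give
$$U^j(q)-U^j(q^\pi)=\sum_{e=(h,x,a)}q(e)(\hat P_e-P_e)v_{h+1}=\frac{X(w,\pi,j)}m,$$
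where
$$X(w,\pi,j)=\sum_{k,h}w(e_{k,h})\big(v_{h+1}(x_{k,h+1})-P_{e_{k,h}}v_{h+1}\big).$$
For fixed $(w,\pi,j)$, this is a martingale with increments bounded by $4H$. Its predictable variation is
$$\Sigma(w,\pi,j)=m\sum_e\bar q(e)w(e)^2\,\mathrm{Var}_{P_e}(v_{h+1}).$$

**A uniform bound.** Freedman's inequality (1975) states that a martingale with increments bounded by $a$ satisfies
$$\Pr(|X|\ge t,\ \Sigma\le B)\le2\exp\Big(-\frac{t^2}{2B+2at/3}\Big).$$
Cover all $(w,\pi)$ by a sup-norm net of mesh $1/(CmH^3A)$. The net has logarithmic size $O(n\iota)$. Changing a policy by $\zeta$ in sup norm changes its values by at most $H^2A\zeta$. So rounding to the net changes $X$ by at most $H$ and $\Sigma$ by at most $H^2$.

A union bound now shows that, with probability $1-O(K^{-2})$, all $(w,\pi,j)$ satisfy
$$\Sigma\le8mH^2\quad\Longrightarrow\quad|X|\le CH\sqrt{mn\iota}.\tag{9}$$

**The variance condition.** The empirical-distribution bound of Appendix B gives $\|\hat P_e-P_e\|_1\le C\sqrt{S\iota/(m\bar q(e))}$ for all visited $e$, with probability $1-O(K^{-2})$. Propagating these errors through the flow equations yields
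$$\|q-q^\pi\|_1\le H\sum_eq(e)\|\hat P_e-P_e\|_1\le C\sqrt{H^3Sn\iota/m}\le1.$$
By the law of total variance, $\sum_eq^\pi(e)\mathrm{Var}_{P_e}(v_{h+1})\le H^2$. Thus
$$\Sigma\le4m\sum_eq(e)\mathrm{Var}_{P_e}(v_{h+1})\le8mH^2.$$
So (9) applies. Since $U^j(q)=U^j(\bar q)$, the error bound follows.

For the last claim, take $q=\bar q$ and $w\equiv1$. The net then needs to cover only the policies in $\mathcal D$, which have $d(\mathcal D)$ free parameters. ∎

## Appendix D: Proofs of Theorems 4.4 and 4.5 (Lower Bounds)

### D.1 Embedding a constrained bandit

Put $H'=\lfloor H/2\rfloor\ge2H/5$. The agent starts in a waiting state and must leave it at one of the steps $1,\dots,\lfloor H/4\rfloor$. It then descends a balanced binary tree with $\lfloor S/4\rfloor$ leaves. These moves are deterministic and chosen by the agent, with surplus actions duplicating others.

An *arm* consists of a departure time, a leaf and an action at that leaf. The number of arms is
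$$L=\lfloor H/4\rfloor\lfloor S/4\rfloor A\ge HSA/32\ge32.$$

Arm $i$ has a mean $\theta_i$ and one of at most $N+1$ utility vectors. Playing it leads to an absorbing state that records this vector and a Bernoulli$(\theta_i)$ bit. In each of the last $H'$ steps, that state pays the bit as reward and the vector as utility. Nothing else pays. By (1), the construction uses at most $S$ states, and absorption occurs before the payments begin.

An episode is thus one pull of an arm. Any $\mathcal D$ leaves a nonempty set $I$ of arms reachable, and it can realize exactly the distributions on $I$. To bound the separation, it suffices to check all nonempty $I$.

Below, values and thresholds are given in units of $H'$. Every instance has an arm with all utilities equal to 1, and all thresholds are at most $1/2$. Slater's condition therefore holds with $\delta=1/5$.

Let $t_i$ count the pulls of arm $i$. Suppose two instances differ only in that arm's mean, with values $\theta,\theta'\in[1/4,3/4]$. By the chain rule, the KL divergence between their histories is at most $\frac{16}3(\theta-\theta')^2\,\mathbb Et_i$. By Pinsker's inequality, every $[0,1]$-valued statistic $F$ satisfies
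$$\mathbb E'F\le\mathbb EF+2|\theta-\theta'|\sqrt{\mathbb Et_i}.\tag{10}$$

### D.2 Proof of Theorem 4.4

**The term $H\sqrt{N_\sigma K}$.** Put $M=\min\{N,\lfloor H/(40\sigma)\rfloor\}$. Then $M\ge2$ and $M\ge N_\sigma/80$. We use $M$ constraints, repeating one of them if $M<N$.

For $j\in[M]$, arm $j$ has mean $1/2$ and gives utility 1 to constraint $j$ only. All other arms have mean 0 and all utilities equal to 1. Every threshold is $1/(2M)$. Call this instance 0. For $i\in[M]$, instance $i$ raises the mean of arm $i$ by
$$\Delta=\frac1{16}\sqrt{M/K}\le\frac1{16M}.$$

We first solve instance $i$. Let $p_j$ be the mass on arm $j\in[M]$, and let $p_0$ be the total mass on the other arms. Put $p^*=(M+1)/(2M)$. Feasibility requires $p_j\ge1/(2M)-p_0$ for all $j$, so $p_i\le p^*+(M-2)p_0$. The reward is
$$\frac{1-p_0}2+\Delta p_i\le\frac12+\Delta p^*.$$
Equality holds when $p_i=p^*$ and $p_j=1/(2M)$ for the other $j\in[M]$. Hence $V^*=1/2+\Delta p^*$.

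Next we check separation. If $I\supseteq[M]$, an optimum remains. Otherwise some arm $j\in[M]$ is missing, and utility $j$ equals $p_0$. There are two cases.

- If $p_0\le1/(4M)$, constraint $j$ is violated by at least $1/(4M)$.
- If $p_0>1/(4M)$, the reward is at most $1/2-1/(8M)+\Delta\le V^*-1/(16M)$.

Thus $\sigma_{\min}\ge H'/(16M)\ge\sigma$.

Let $(F_1,\dots,F_M)$ be any nonnegative statistics with sum at most 1. Averaging (10) over $i$ and using Jensen's inequality gives
$$\frac1M\sum_i\mathbb E_iF_i\le\frac1M+2\Delta\sqrt{K/M}=\frac1M+\frac18\le p^*-\frac18,$$
where the last step uses $M\ge2$.

Taking $F_i=t_i/K$ shows that some instance has regret at least $H'K\Delta/8\ge cH\sqrt{N_\sigma K}$. Taking $F_i$ to be the probability that the output policy plays arm $i$ gives expected error at least $H'\Delta/8$ on some instance.

**The term $H^3SA/\sigma$.** This part is the standard unconstrained argument. Give all $L$ arms mean $1/2$ and utilities 1, and set the thresholds to $1/2$. Instance $i$ raises the mean of arm $i$ by
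$$\Delta=\max\Big\{\frac\sigma{H'},\ \frac18\sqrt{L/K}\Big\}\le\frac14.$$
Its separation is $H'\Delta\ge\sigma$, and its regret in every episode is nonnegative.

Consider only the first $T=\lfloor L/(64\Delta^2)\rfloor\le K$ episodes. Some arm has $\mathbb E_0t_i\le T/L$. For that arm, (10) gives $\mathbb E_it_i/T\le1/L+1/4\le1/2$. The regret on instance $i$ is therefore at least
$$\frac{H'\Delta T}2\ge\frac{H'L}{256\Delta}\ge c\min\Big\{\frac{H^3SA}\sigma,\ \sqrt{H^3SAK}\Big\}.$$
Taking the larger of the two regret bounds proves the theorem. ∎

### D.3 Proof of Theorem 4.5

Set
$$\Delta=\min\Big\{\frac14,\ \frac{H'L}{2^{11}R}\Big\}.$$
In instance 0, arm 1 has mean $1/2$ and all utilities equal to 1. Every other arm has mean $1/2-\Delta$ and all utilities equal to 0. All thresholds are $1/2$.

Playing arm 1 alone is optimal. Without it, every constraint is violated by $1/2$. Hence $\sigma_{\min}\ge H'/2\ge H/5$, however small $\Delta$ is. The hypothesis therefore gives
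$$H'\Delta\sum_{i\ge2}\mathbb E_0t_i\le R.$$
Let $i\ge2$ minimize $\mathbb E_0t_i$. Then
$$\mathbb E_0t_i\le\frac K{L-1}\qquad\text{and}\qquad\mathbb E_0t_i\le\frac{2R}{H'\Delta L}\le\frac1{2^{10}\Delta^2}.$$

Obtain instance $i$ by raising this arm's mean to $1/2+\Delta$. Its optimum splits equally between arms 1 and $i$ and has value $1/2+\Delta/2$. Removing arm 1 costs $1/2$. Keeping arm 1 and removing arm $i$ costs $\Delta/2$. Thus
$$\sigma_{\min}=H'\Delta/2\ge c\min\{H,\ H^3SA/R\}.$$
By (10), $\mathbb E_it_i/K\le1/(L-1)+1/8\le1/4$. Only arm $i$ has mean above $1/2$, so
$$\mathrm{Regret}\ge H'K\Delta\Big(\frac12-\frac14\Big)=\frac{K\sigma_{\min}}2.\qquad∎$$

## Appendix E: Proof of Theorem 4.7

We may assume $K$ is large, by enlarging $C'$.

**Finding a minimal action space.** Play every deterministic policy $C'\iota$ times. With probability at least $1-1/K$, this estimates all their reward and utility values to within $\sigma/(5\Gamma)$. Every $J_{\mathcal D}$ is then known to the same accuracy.

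By Lemma 4.1, $J^*-J_{\mathcal D}$ is zero when $\sigma_{\mathcal D}=0$ and at least $\sigma/\Gamma$ otherwise. The estimates therefore reveal exactly which spaces contain an optimum. Choose a minimal one. This step, including its failure event, costs at most $C'\iota$.

Lemma 4.2 gives $d(\mathcal D)\le d_\sigma$. Running Optimize on $\mathcal D$ proves the bound for general $N$.

**One constraint.** If $d(\mathcal D)=0$, play the single remaining policy. Otherwise $\mathcal D$ contains two deterministic policies. Each has error at least $\sigma$, and an optimum lies strictly between them. Call the one with the larger utility $\pi^+$ and the other $\pi^-$, with values $(V^\pm,W^\pm)$.

The policy $\pi^+$ is feasible, so $V^+\le V^*-\sigma$. It follows that $V^->V^*$, and hence $W^-\le\rho-\sigma$. In particular, the estimates reveal which policy is $\pi^+$.

The constraint is tight at the optimum, since otherwise moving towards $\pi^-$ would increase the reward. By collinearity,
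$$V^\pm-V^*=\kappa(\rho-W^\pm)$$
for some $\kappa>0$. Lemma 4.1 gives $\kappa\le1/\delta$, so $W^+\ge\rho+\delta\sigma$.

Let $B$ be the running sum of $\rho$ minus the realized episode utility, starting from zero. Play $\pi^+$ when $B>0$ and $\pi^-$ otherwise. The increments of $B$ are bounded by $H$ and have drift at least $\delta\sigma$ towards zero.

Put $\alpha=\delta\sigma/H^2$, and let $B'$ be the next value of $B$. When $|B|\ge H$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\alpha|B'|}\mid B\big]\le e^{-\alpha^2H^2/2}\,e^{\alpha|B|}.$$
When $|B|<H$, we have $e^{\alpha|B'|}\le e^2$. Hence $\mathbb E|B|\le C'$ at all times.

The violation of this phase equals the final value of $\mathbb EB$, and its regret equals $-\kappa\,\mathbb EB$. Both are bounded independently of $K$. ∎
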